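# Sharp bounds for the domains of a modified block iterative procedure in terms of the smoothness of the norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The block iterative procedure of Phuangphoo and Kumam for two families of self-mappings of a closed convex set $C$ is defined for all data only if the duality image $JC$ is convex. Closed intervals of lines through the origin, balls centred at the origin and the whole space always have this property; we call them trivial. We determine how much more can be guaranteed for renormings of a Hilbert space. Suppose that the Hessian of $\frac12\|\cdot\|^2$ has a concave modulus of continuity $\omega$ on the unit sphere, and put $L=\lim_{t\downarrow0}\omega(t)/t$.

In $\mathbb R^N$, $N\ge3$, let $1\le L<\infty$ and let the Hessian be within $\frac12$ of the identity. Then some bounded set with convex duality image has relative distance at least $1/(5L)$ from all trivial sets, and a real-analytic norm shows that this is optimal up to a factor depending only on $N$. In every separable Hilbert space of dimension at least three, an equivalent norm with this modulus and with only trivial such sets exists if and only if $L=\infty$.

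**MSC:** 47H09; 47J25; 46B20; 52A05

**Keywords:** block iterative procedure; duality mapping; convex image; modulus of continuity; sharp bound

## 1 Introduction

All spaces below are real. For a smooth Banach space $E$, let $J:E\to E^*$ be the normalized duality mapping and put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
When $E$ is also strictly convex and reflexive, $\Pi_Cx$ denotes the minimizer of $\phi(\cdot,x)$ over a nonempty closed convex set $C$ [1]. A mapping $T:C\to C$ is *closed* if its graph is closed. It is *quasi-$\phi$-nonexpansive* if $\operatorname{Fix}(T)\neq\emptyset$ and $\phi(p,Tx)\le\phi(p,x)$ for all $p\in\operatorname{Fix}(T)$ and $x\in C$.

In 2011, Chang *et al.* [2] studied a block hybrid method for one countable family of mappings. Phuangphoo and Kumam [3] added a second family, evaluated at the output of the first. Their Theorem 3.3 makes the following assertion.

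**Assertion PK** *Let $E$ be uniformly smooth and strictly convex with the Kadec-Klee property, and let $C\subset E$ be nonempty, closed and convex. Let $T_i,S_i:C\to C$, $i\ge1$, be closed quasi-$\phi$-nonexpansive mappings whose common fixed point set $\Omega$ is nonempty and bounded. Let the nonnegative weights satisfy $\sum_{i\ge0}\alpha_{n,i}=\sum_{i\ge0}\beta_{n,i}=1$ and, for each $i\ge1$, $\liminf_n\alpha_{n,0}\alpha_{n,i}>0$ and $\liminf_n\beta_{n,0}\beta_{n,i}>0$. Then the sequence given by*
$$
\begin{cases}
x_0\in C,\quad C_0=C,\\
y_n=J^{-1}\big(\beta_{n,0}Jx_n+\sum_{i\ge1}\beta_{n,i}JT_ix_n\big),\\
z_n=J^{-1}\big(\alpha_{n,0}Jx_n+\sum_{i\ge1}\alpha_{n,i}JS_iy_n\big),\\
C_{n+1}=\{v\in C_n:\phi(v,y_n)\le\phi(v,x_n),\ \phi(v,z_n)\le\phi(v,x_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0
\end{cases}\tag{1.1}
$$
*converges strongly to $\Pi_\Omega x_0$.*

The main theorem of [3] uses the same pattern with powers of the mappings and with tolerances. In both versions, $S_iy_n$ makes sense only if $y_n\in C$. This is automatic in a Hilbert space. In general it is a restriction on $C$.

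**Definition 1.1** A nonempty closed convex set $C\subset E$ is *admissible* if $JC$ is convex. It is *trivial* if it lies on a line through $0$, is a ball $B_r=\{x:\|x\|\le r\}$, or is the whole space.

Trivial sets are admissible. Section 5 shows that, in a uniformly convex and uniformly smooth space, Assertion PK holds on $C$ exactly when $C$ is admissible. The reach of (1.1) is therefore measured by the supply of nontrivial admissible sets.

Convexity of $JC$ also occurs in the characterization of sunny generalized nonexpansive retracts by Kohsaka and Takahashi [4], and as a hypothesis in related hybrid methods [5]. It can fail; see Khan and Li [6]. For closed subspaces of smooth, strictly convex reflexive spaces, it amounts to being the range of a norm-one projection [7]. Bosznay and Garay [8] showed that most norms on $\mathbb R^N$, $N\ge3$, have no such subspace of dimension between $2$ and $N-1$. Kobos [9] gave quantitative bounds for hyperplanes, and [10] constructs a renorming of $\ell_2$ without monotone basic sequences. These results concern subspaces. For convex bodies, the closest earlier result is the following positive one of Polyak [11], developed further by Ivanov [12].

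**Theorem P** *Let $F$ be a mapping between Hilbert spaces whose derivative is Lipschitz near a point $a$. If $F'(a)$ is surjective, then $F$ maps all sufficiently small closed balls centred at $a$ onto convex sets.*

We show that the small balls supplied by this principle are, in order of magnitude, the best that can be guaranteed for $F=J$. In $\mathbb R^N$, $N\ge3$, we construct analytic norms with $L$-Lipschitz Hessian for which *every* bounded admissible set is within relative distance $O_N(1/L)$ of a trivial set. We then show, in all separable Hilbert spaces of dimension at least three, that any weakening of the Lipschitz modulus allows all nontrivial admissible sets to disappear. Both constructions can be made arbitrarily $C^2$-close to the Hilbert norm on the unit sphere.

## 2 Preliminaries

Let $H$ be a Hilbert space with norm $|\cdot|$ and unit sphere $\mathbb S$. Operator norms are also written $|\cdot|$. For $x\ne0$, put $\hat x=x/|x|$ and let $P_x$ be the orthogonal projection onto $x^\perp$.

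Let $\|\cdot\|$ be an equivalent norm of class $C^2$ on $H\setminus\{0\}$, and let $f=\frac12\|\cdot\|^2$. We identify the dual space with $H$ through the inner product, so that $J=\nabla f$. The *Hessian* $A(x)=D^2f(x)$ satisfies
$$A(x)=A(\hat x),\qquad A(x)x=Jx .$$

**Definition 2.1** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. Put
$$L(\omega)=\lim_{t\downarrow0}\frac{\omega(t)}t=\sup_{t>0}\frac{\omega(t)}t\in(0,\infty].$$
The class $\mathcal N(\omega)$ consists of the norms as above for which
$$|A(x)-I|\le\tfrac12,\qquad |A(x)-A(y)|\le\omega(|x-y|)\qquad(x,y\in\mathbb S).$$

Every modulus satisfies
$$\omega(1/m)\min\{1,mt\}\le\omega(t)\qquad(m>0,\ t\ge0).\tag{2.1}$$

Suppose that $f$ is even, $2$-homogeneous and $C^2$ off the origin, with $|D^2f-I|\le\frac12$. Then $\sqrt{2f}$ is an equivalent norm, and integration along segments gives
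$$\langle x-y,Jx-Jy\rangle\ge\tfrac12|x-y|^2,\qquad |Jx-Jy|\le\tfrac32|x-y|.\tag{2.2}$$
In particular, this norm is uniformly convex and uniformly smooth, and $J$ is a bi-Lipschitz bijection. A nonempty closed convex set is then admissible exactly when it is closed under the *dual midpoint*
$$x\star y=J^{-1}\big(\tfrac12Jx+\tfrac12Jy\big).$$

Our norms are built from the even, $2$-homogeneous functions
$$W_{v,m}(x)=m^{-2}|x|^2\cos\big(m\langle v,\hat x\rangle\big),\qquad W_{v,m}(0)=0,$$
where $|v|\le1$ and $m\ge1$.

**Lemma 2.2** *There is an absolute constant $K_0\ge 1$ such that, for $W=W_{v,m}$ and $x,y\ne0$,*
$$\nabla W(x)=-m^{-1}|x|\sin\big(m\langle v,\hat x\rangle\big)P_xv+2m^{-2}\cos\big(m\langle v,\hat x\rangle\big)x,\tag{2.3}$$
$$\big|D^2W(x)+\cos\big(m\langle v,\hat x\rangle\big)\,P_xv\otimes P_xv\big|\le K_0/m,\tag{2.4}$$
$$|D^2W(x)|\le K_0,\qquad |D^2W(x)-D^2W(y)|\le K_0\min\{1,m|\hat x-\hat y|\}.\tag{2.5}$$

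*Proof* The function $x\mapsto\langle v,\hat x\rangle$ has gradient $P_xv/|x|$, and its first three derivatives are bounded on $\mathbb S$ by absolute constants. The product and chain rules give (2.3), and on $\mathbb S$ they give (2.4), $D^2W=O(1)$ and $D^3W=O(m)$. Now integrate $D^3W$ along great circles and use the $0$-homogeneity of $D^2W$. □

**Lemma 2.3** *Let $H=\mathbb R^N$ and $q=3N$. There are vectors $v_1,\dots,v_q$ in the unit ball and constants $M\ge1$, $c_0>0$ with the following property. For all $d,e\in\mathbb S$ and $\theta\in\mathbb R^q$, the function*
$$h(t)=-\sum_{j=1}^q\langle v_j,e\rangle\sin\big(\theta_j+t\langle v_j,d\rangle\big)$$
*satisfies $\frac12h(t_1)+\frac12h(t_2)-h\big(\frac{t_1+t_2}2\big)\ge c_0$ for some $t_1,t_2\in[0,M]$.*

*Proof* Choose the $Nq$ coordinates of the $v_j$ algebraically independent over $\mathbb Q$. Any $N$ integer combinations of the $v_j$ with linearly independent coefficient vectors are then linearly independent, because their determinant is a nonzero integer polynomial in these coordinates. In particular, at most $N-1$ of the $v_j$ are orthogonal to $e$.

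Group the indices according to the value of $|\langle v_j,d\rangle|$. Call an index *bad* if its value is zero or is shared with another index. If the zero class has $k$ elements, it gives $k$ vectors $v_j$ orthogonal to $d$. Any other class with $k\ge2$ elements gives $k-1\ge k/2$ vectors $v_j\pm v_{j_0}$ orthogonal to $d$. All these vectors have independent coefficient vectors, so there are at most $N-1$ of them. Hence at most $2(N-1)$ indices are bad.

Since $q>3(N-1)$, some nonzero frequency occurs in $h$ exactly once and with nonzero amplitude. Thus $h''$ is bounded and has mean zero and positive mean square on $[0,\infty)$. It must take a positive value there, so the displayed midpoint difference is positive for some $t_1,t_2\ge0$. A positive lower bound persists under small changes of $(d,e,\theta)$. Compactness of $\mathbb S\times\mathbb S\times(\mathbb R/2\pi\mathbb Z)^q$ gives $M$ and $c_0$. □

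The mapping $R$ in the next lemma is the sunny generalized nonexpansive retraction of [4].

**Lemma 2.4** *Let the norm belong to $\mathcal N(\omega)$ and let $C$ be admissible. For each $w\in H$ there is a unique $Rw\in C$ such that*
$$\langle w-Rw,\,Jy-JRw\rangle\le0\qquad(y\in C).\tag{2.6}$$
*The mapping $R$ is $3$-Lipschitz and fixes $C$ pointwise. If $x=Rw\neq0$ and $x'=Rw'\ne0$, then*
$$\big\langle A(x')(w'-x')-A(x)(w-x),\,x'-x\big\rangle\ge0.\tag{2.7}$$

*Proof* Minimize $\frac12\|g\|_*^2-\langle w,g\rangle$ over the closed convex set $JC$, and write the minimizer as $JRw$. The optimality condition is (2.6). If $x$ and $x'$ satisfy it for $w$ and $w'$, respectively, adding the two inequalities gives
$$\langle x-x',Jx-Jx'\rangle\le\langle w-w',Jx-Jx'\rangle.$$
By (2.2), this proves uniqueness and the Lipschitz bound. Uniqueness gives $Rw=w$ on $C$.

Finally, put $y=x+t(x'-x)$ in (2.6), divide by $t$ and let $t\downarrow0$. This gives $\langle A(x)(w-x),x'-x\rangle\le0$. Exchange the two points and add to obtain (2.7). □

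## 3 Main results

We begin with the positive side. Part (a) is Polyak's argument in our normalization.

**Theorem 3.1** *Let $H$ be a Hilbert space with $\dim H\ge2$.*

(a) *If the norm belongs to $\mathcal N(\omega)$ and $1\le L=L(\omega)<\infty$, then $\{x:|x-a|\le r\}$ is admissible whenever $a\in\mathbb S$ and $0<r\le1/(4L)$.*

(b) *Every equivalent $C^2$ norm on $H$ whose Hessian is locally Lipschitz off the origin has a nontrivial admissible set.*

*Proof* (a) On this ball we have $|\hat x-\hat y|\le2|x-y|$, so $A$ is $2L$-Lipschitz there. Take $y_1,y_2$ in the ball, with midpoint $\bar y$, and put $s=|y_1-y_2|/2$. Taylor's formula and (2.2) give
$$|y_1\star y_2-\bar y|\le2\big|\tfrac12Jy_1+\tfrac12Jy_2-J\bar y\big|\le2Ls^2 .$$
Also $|\bar y-a|\le\sqrt{r^2-s^2}\le r-s^2/(2r)$. Since $2L\le1/(2r)$, the point $y_1\star y_2$ lies in the ball.

(b) By Edelstein's theorem [13], the points having a farthest point in a given nonempty closed bounded subset of a uniformly convex space form a dense set. So some $a\in B_1$ maximizes $|y-z|$ over $y\in B_1$ for some $z\in H$. Then $\|a\|=1$ and
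$$\langle a-z,y-a\rangle\le-\tfrac12|y-a|^2\qquad(y\in B_1).$$
By smoothness, $a-z=\kappa Ja$ with $\kappa>0$. For $h\perp Ja$, substitute $y=(a+th)/\|a+th\|$ and compare the terms of order $t^2$. This gives $\kappa\langle A(a)h,h\rangle\ge|h|^2$. Since
$$\langle A(a)(h+sa),h+sa\rangle=\langle A(a)h,h\rangle+s^2,$$
the operator $A(a)$ is coercive and hence invertible. By Theorem P, small Hilbert balls centred at $a$ are admissible. They are nontrivial. □

The next theorem shows that the order $1/L$ cannot be improved, whatever the shape of the set.

**Theorem 3.2** *For each integer $N\ge3$ there is a constant $K_N$ with the following property. Let $\omega$ be a modulus with $L=L(\omega)<\infty$, and let $0<\varepsilon\le\frac12$. Then there is a norm in $\mathcal N(\omega)$ on $\mathbb R^N$, real-analytic off the origin and with $|A-I|\le\varepsilon$, such that every admissible set $C\ne\mathbb R^N$ satisfies at least one of the following:*

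(i) *there is $a\in\mathbb S$ with $|P_ay|\le(K_N/L)|y|$ for all $y\in C$;*

(ii) *there is $r>0$ with $B_r\subset C\subset B_{(1+K_N/L)r}$.*

*Proof* The proof has four steps. All constants, including those implicit in $O(\cdot)$, depend only on $N$.

**Step 1. Construction of the norm.** With the vectors of Lemma 2.3, put
$$f(x)=\tfrac12|x|^2+\eta\sum_{j=1}^qW_{v_j,m}(x),\qquad \eta=\frac{\omega(1/m)}{qK_0}.$$
As $m\to\infty$, we have $\eta\to0$ and $\eta m\to L/(qK_0)$. We take $m$ so large that $qK_0\eta\le\varepsilon$ and $\eta m\ge L/(2qK_0)$. We also require $\eta$ and $1/m$ to be smaller than finitely many positive constants, depending only on $N$, that arise below.

By (2.1) and (2.5), the norm $\sqrt{2f}$ lies in $\mathcal N(\omega)$ and $|A-I|\le\varepsilon$. It is analytic off the origin. If $L\le K_N$, then (i) holds for every set. By choosing $K_N$ large, we may therefore assume that $\eta m$ exceeds any required constant depending only on $N$. It remains to prove (i) or (ii) with an error $O(1/(\eta m))$.

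**Step 2. Dual midpoints move off short segments in any tangential direction.** We claim that there are $c,K>0$ with the following property. Let $a,d$ be orthonormal, let $u\in\mathbb R^N$, and put $y(t)=a+td/m$. Then for some $t_1,t_2\in[0,M]$, the points
$$z=y(t_1)\star y(t_2),\qquad \bar y=y\big(\tfrac{t_1+t_2}2\big)$$
satisfy
$$\langle u,z-\bar y\rangle\ge\frac\eta m\Big(c|P_au|-\frac Km|u|\Big).\tag{3.1}$$

If $P_au=0$, take $t_1=t_2$. So assume $P_au\ne0$. For $t\in[0,M]$ we have $|y(t)|=1+O(m^{-2})$ and $P_{y(t)}=P_a+O(1/m)$. With $\theta_j=m\langle v_j,a\rangle$, it follows that
$$m\big\langle v_j,y(t)/|y(t)|\big\rangle=\theta_j+t\langle v_j,d\rangle+O(1/m).$$
Hence (2.3) gives
$$Jy(t)=y(t)+\frac\eta mP_aF(t)+O\Big(\frac\eta{m^2}\Big),\qquad F(t)=-\sum_j\sin\big(\theta_j+t\langle v_j,d\rangle\big)v_j .$$
Apply Lemma 2.3 with $e=P_au/|P_au|$. For the resulting $t_1,t_2$, put $D=\frac12F(t_1)+\frac12F(t_2)-F(\frac{t_1+t_2}2)$. Then $D=O(1)$ and
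$$\langle P_au,D\rangle\ge c_0|P_au|,\qquad Jz-J\bar y=\frac\eta mP_aD+O\Big(\frac\eta{m^2}\Big).\tag{3.2}$$

By (2.2), the segment $[\bar y,z]$ lies within $O(1/m)$ of $a$. Let $\bar A$ be the average of $A$ over this segment. It is symmetric, $\bar A=I+O(\eta)$, and $Jz-J\bar y=\bar A(z-\bar y)$. On the segment, $A(x)x=Jx=x+O(\eta/m)$. Therefore $\bar Aa=a+O(1/m)$, and so $\bar A^{-1}a=a+O(1/m)$. Decomposing $u$ along $a$ and $a^\perp$, we obtain
$$\bar A^{-1}u=\langle u,a\rangle a+P_au+O(\eta|P_au|)+O(|u|/m).$$
Together with (3.2), this yields
$$\langle u,z-\bar y\rangle=\langle \bar A^{-1}u,Jz-J\bar y\rangle
=\frac\eta m\Big(\langle P_au,D\rangle+O(\eta|P_au|)+O(|u|/m)\Big).$$
For small $\eta$, this proves (3.1) with $c=c_0/2$.

From now on, $m\ge\max\{M,2K/c\}$ and $\vartheta=\arctan(M/m)$.

**Step 3. If $0\in\operatorname{int}C$, then (ii) holds.** Let $\gamma$ be the Minkowski functional of $C$, and put $\Gamma=\max_{\mathbb S}\gamma$. Since $C\ne\mathbb R^N$, we have $\Gamma>0$. The function $\gamma\circ J^{-1}$ is the Minkowski functional of the convex set $JC$. Hence
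$$\gamma(x\star y)\le\tfrac12\gamma(x)+\tfrac12\gamma(y).\tag{3.3}$$

Let $a(s)$, $s\in\mathbb R/2\pi\mathbb Z$, be a great circle with unit speed, and put $g(s)=\gamma(a(s))$. This function is Lipschitz. Fix a point $s$ at which it is differentiable, and write $a=a(s)$ and $d=a'(s)$. Choose $u\in\partial\gamma(a)$. Then $\langle u,\cdot\rangle\le\gamma$ with equality at $a$, and so
$$|u|\le\Gamma,\qquad\langle u,a\rangle=g(s),\qquad\langle u,d\rangle=g'(s).$$
In particular, $|P_au|\ge|g'(s)|$.

The function $\psi(t)=\gamma(y(t))-\langle u,y(t)\rangle$ is convex and nonnegative, with $\psi(0)=0$. Thus $\psi\le\psi(M)$ on $[0,M]$. For the points of Step 2, (3.3) gives
$$\langle u,z-\bar y\rangle\le\gamma(z)-\langle u,\bar y\rangle\le\tfrac12\psi(t_1)+\tfrac12\psi(t_2)\le\psi(M).$$
Since $y(M)=a(s+\vartheta)/\cos\vartheta$, we conclude from (3.1) that, for almost every $s$,
$$\frac\eta m\Big(c|g'(s)|-\frac{K\Gamma}m\Big)\le\frac{g(s+\vartheta)}{\cos\vartheta}-g(s)-\frac Mm\,g'(s).$$
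Integrate over the circle. The integral of the right-hand side is
$$\Big(\frac1{\cos\vartheta}-1\Big)\int g\le\frac{\pi M^2\Gamma}{m^2}.$$
Hence $\int|g'|=O(\Gamma/(\eta m))$. Any two points of $\mathbb S$ lie on a great circle, so on $\mathbb S$ we have
$$\big(1-O(1/(\eta m))\big)\Gamma\le\gamma\le\Gamma .$$
Since $\|x\|=1+O(\eta/m^2)$ on $\mathbb S$, (ii) follows.

**Step 4. If $0\notin\operatorname{int}C$, then (i) holds.** We may assume $C\ne\{0\}$. Let $Q$ be the closed cone generated by $C$. It is convex, and it is proper by the separation theorem. It is also admissible, because $J$ is a positively homogeneous homeomorphism.

Choose $a\in\mathbb S\cap\partial Q$ and a unit outer normal $u$ at $a$. Then $u\perp a$. Let $d$ be any unit vector in $a^\perp$. Since $N\ge3$, there is a unit-speed arc $u(s)$, $0\le s\le\ell\le\pi$, from $u$ to $d$ in $\mathbb S\cap a^\perp$. Using the Euclidean projection onto $Q$, put
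$$w(s)=a+u(s),\qquad x(s)=\operatorname{proj}_Qw(s),\qquad e(s)=w(s)-x(s).$$
Then $x(0)=a$, both $x(\cdot)$ and $e(\cdot)$ are $1$-Lipschitz, $e(s)\perp x(s)$, and $\langle e(s),\cdot\rangle\le0$ on $Q$. Write $b(s)=x(s)/|x(s)|$, and set
$$\rho=\frac Mm\Big(\frac{8\pi M}{c\eta}+2\Big)=O\Big(\frac1{\eta m}\Big).$$
By Step 1, we may assume $\rho\le\frac1{10}$. As long as the angle between $b(s)$ and $a$ is at most $\rho$, the identities $|x(s)|=\langle w(s),b(s)\rangle$, $\langle w(s),a\rangle=1$ and $|w(s)|=\sqrt2$ give
$$\big||x(s)|-1\big|\le\sqrt2\rho,\qquad |e(s)|\ge\tfrac12,\qquad |x(s)-a|\le3\rho.\tag{3.4}$$
In particular, $x(s)$ cannot vanish before this angle reaches $\rho$.

Suppose that the angle first reaches $\rho$ at a time $s^*$. Put $s_0=0$, and let $s_{i+1}$ be the first time after $s_i$ at which $b(s)$ makes the angle $\vartheta$ with $b(s_i)$. The number of steps completed by time $s^*$ is at least
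$$\frac\rho\vartheta-1>\frac{8\pi M}{c\eta}.\tag{3.5}$$

Consider one such step, and write $b_i=b(s_i)$ and $e_i=e(s_i)$. We have
$$b_{i+1}/\cos\vartheta=b_i+(M/m)d_i$$
for a unit vector $d_i\perp b_i$. The segment from $b_i$ to this point lies in $Q$. Apply Step 2 to $b_i,d_i,e_i$. The resulting point $z$ belongs to $Q$, so $\langle e_i,z\rangle\le0$. By (3.1) and (3.4),
$$-\langle e_i,\bar y\rangle\ge\frac{c\eta}{4m}.$$
The function $-\langle e_i,\cdot\rangle$ is affine on the segment and vanishes at $b_i$. Since $\cos\vartheta\ge\frac12$, it follows that
$$\frac{c\eta}{8m}\le-\langle e_i,b_{i+1}\rangle\le\langle e_{i+1}-e_i,\,b_{i+1}-b_i\rangle\le(s_{i+1}-s_i)\frac Mm .$$
Thus each step takes time at least $c\eta/(8M)$. By (3.5), $s^*>\pi$, a contradiction.

Consequently (3.4) holds at $s=\ell$. Since $e(\ell)=d+a-x(\ell)$, we obtain $\langle d,y\rangle\le3\rho|y|$ for all $y\in Q$. The unit vector $d\perp a$ was arbitrary, so $|P_ay|\le3\rho|y|$ on $Q$. This proves (i). □

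When $L(\omega)=\infty$, the error can be removed altogether, even in infinite dimension. We superpose waves of rapidly increasing frequency, as in Weierstrass's construction of a nowhere differentiable function.

**Theorem 3.3** *Let $H$ be a separable Hilbert space with $\dim H\ge3$. Let $\omega$ be a modulus with $L(\omega)=\infty$, and let $0<\varepsilon\le\frac12$. Then there is a norm in $\mathcal N(\omega)$ with $|A-I|\le\varepsilon$ for which every admissible set is trivial.*

*Proof* We proceed in four steps.

**Step 1. Construction of the norm.** Let $V$ be a countable dense subset of the unit ball of $H$, and let $\{v_k\}$ list each element of $V$ infinitely often. Choose $1\le m_1<m_2<\cdots$ inductively so that $\omega(1/m_1)\le\varepsilon$ and the numbers $c_k=2^{-k}\omega(1/m_k)/K_0$ satisfy
$$c_k\le\frac{c_{k-1}}k,\qquad c_km_k\ge k\Big(1+\sum_{j<k}c_jm_j\Big)\qquad(k\ge2).$$
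This is possible because $\omega(1/m)\to0$ and $m\omega(1/m)\to\infty$. These conditions imply
$$\frac1{m_k}\Big(1+\sum_{j<k}c_jm_j\Big)+\sum_{j>k}c_j=o(c_k).\tag{3.6}$$
Put
$$f(x)=\tfrac12|x|^2+\sum_{k\ge1}c_kW_{v_k,m_k}(x).$$
By Lemma 2.2, the series and its first two derivatives converge uniformly on bounded subsets of $H\setminus\{0\}$. By (2.1) and (2.5), the norm $\sqrt{2f}$ belongs to $\mathcal N(\omega)$ and $|A-I|\le\varepsilon$.

Let $C$ be admissible, let $R$ be as in Lemma 2.4, and consider the open set
$$G=\{w\in H: w\text{ and }Rw\text{ are linearly independent}\}.$$

**Step 2. The direction of $Rw$ is locally constant on $G$.** Let $w(s)$ be an affine parametrization of an open segment in $G$. Put $x(s)=Rw(s)$ and $e(s)=w(s)-x(s)$. These are Lipschitz curves in a Hilbert space, so they are differentiable almost everywhere and are integrals of their derivatives. It suffices to show that $P_{x(s)}x'(s)=0$ wherever the derivative exists.

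Take such a point to be $s=0$, and write $x=x(0)$, $e=e(0)$ and $d=x'(0)$. By the definition of $G$, $P_xe\ne0$. Suppose that $P_xd\ne0$. Choose $v\in V$ such that $p=P_xv$ satisfies
$$\langle p,e\rangle\ne0,\qquad\langle p,d\rangle\ne0 .$$
The derivative of $\langle v,x(s)/|x(s)|\rangle$ at $0$ is $\lambda=\langle p,d\rangle/|x|\neq0$.

Fix $\sigma\in\{1,-1\}$, and let $k\to\infty$ through the indices with $v_k=v$. Choose $\tau_k\in[0,2\pi/|\lambda|]$ with $\cos(m_k\langle v,\hat x\rangle+\tau_k\lambda)=\sigma$, and put
$$s_k=\frac{\tau_k}{m_k},\qquad t_k=\frac{\tau_k+\pi/|\lambda|}{m_k}.$$
By differentiability at $0$ and (2.4),
$$D^2W_{v,m_k}(x(s_k))=-\sigma\,p\otimes p+o(1),\qquad D^2W_{v,m_k}(x(t_k))=\sigma\,p\otimes p+o(1).$$
The points $x(s_k)$ and $x(t_k)$ are within $O(1/m_k)$ of $x\ne0$. By (2.5) and (3.6), all the other terms of the series together contribute $o(c_k)$ to $A(x(t_k))-A(x(s_k))$. Moreover, $e(t_k)-e(s_k)=O(1/m_k)=o(c_k)$. Therefore
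$$A(x(t_k))e(t_k)-A(x(s_k))e(s_k)=c_k\big(2\sigma\langle p,e\rangle p+o(1)\big),$$
whereas
$$x(t_k)-x(s_k)=\frac\pi{|\lambda|m_k}\big(d+o(1)\big).$$
Inequality (2.7) now gives $\sigma\langle p,e\rangle\langle p,d\rangle\ge0$. This holds for both signs $\sigma$, contrary to the choice of $v$.

**Step 3. If $G\ne\emptyset$, then $C$ lies on a line through $0$.** Take $w_0\in G$ and put $x=Rw_0$. By Step 2, the set
$$G_x=\{w\in G:Rw\in(0,\infty)x\}$$
is open. Suppose that there is $y\in C\setminus\mathbb Rx$, and put
$$Q_1=\{w:\langle w,Jx\rangle>0\},\qquad Q_2=\{w:\langle w,Jy\rangle>0\},\qquad Z=(Q_1\cup Q_2)\setminus\mathbb Rx .$$
The vectors $Jx$ and $Jy$ are independent, so $Q_1\cap Q_2$ is a nonempty open set. Since $\dim H\ge3$, removing a line leaves each $Q_i$ connected. Hence $Z$ is connected.

By (2.6), $R$ does not vanish on $Q_1\cup Q_2$. If $w\in Z$ is a limit of points of $G_x$, it follows that $Rw\in(0,\infty)x$. Since $w\notin\mathbb Rx$, we get $w\in G_x$. Thus $G_x\cap Z$ is open and closed in $Z$.

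It is also nonempty. Indeed, (2.6) gives $R(x+t(w_0-x))=x$ for $t>0$, and $x+t(w_0-x)\in Z$ for small $t>0$. Consequently $Z\subset G_x$. But $y\in Z$ and $Ry=y$, so $y\notin G$. This contradiction proves $C\subset\mathbb Rx$.

**Step 4. If $G=\emptyset$, then $C$ is a centred ball or $H$.** In this case $Rw\in\mathbb Rw$ for every $w\neq0$. By continuity, $R0$ lies on every line through $0$. Hence $0=R0\in C$. For $\|u\|=1$, put
$$r(u)=\sup\{t\ge0:tu\in C\}\in[0,\infty].$$
Suppose that $t>r(u)$, and write $R(tu)=\mu u$. Taking $y=0$ in (2.6) gives $(t-\mu)\mu\ge0$, so $0\le\mu\le r(u)<t$. Then (2.6) yields $\langle u,Jy\rangle\le\mu\le r(u)$ for all $y\in C$. Therefore
$$r(u)\ge\langle u,Jv\rangle\,r(v)\qquad\text{whenever }\|u\|=\|v\|=1\text{ and }\langle u,Jv\rangle>0,$$
the case $r(u)=\infty$ being obvious. By (2.2),
$$1-\langle u,Jv\rangle\le\langle u-v,Ju-Jv\rangle\le\tfrac32|u-v|^2 .$$
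Join any two points $u,v$ of the $\|\cdot\|$-sphere by a Lipschitz path in that sphere, and divide the parameter interval into $k$ equal parts. We obtain $r(u)\ge(1-O(k^{-2}))^kr(v)$. Letting $k\to\infty$ and exchanging $u$ and $v$ shows that $r$ is constant. Since $C$ is closed, the proof is complete. □

**Remark 3.4** The assumptions on the space have the following roles.

(a) Theorems 3.2 and 3.3 fail in the plane. There $J$ induces a homeomorphism of the circle of directions that preserves antipodal pairs, so every closed convex cone is admissible.

(b) Theorem 3.3 fails in every nonseparable Hilbert space. The smallest closed set that contains two independent vectors and is closed under ordinary and dual midpoints is admissible and separable. It is therefore nontrivial.

(c) The constant $K_N$ comes from a compactness argument. We do not determine its growth in $N$, and we do not prove an infinite-dimensional version of Theorem 3.2.

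## 4 Deduced theorems

Let $d_H$ be the Hausdorff distance induced by $|\cdot|$. The quantity
$$\delta(\|\cdot\|)=\sup_C\ \inf_{D\text{ trivial}}\ \frac{d_H(C,D)}{\sup_{x\in C}|x|},$$
where $C\ne\{0\}$ ranges over the bounded admissible sets, measures how far an admissible set can be from a trivial one.

**Theorem 4.1** *Let $N\ge3$, and let $\omega$ be a modulus with $1\le L(\omega)\le\infty$. Then, on $\mathbb R^N$,*
$$\frac1{5L(\omega)}\le\inf_{\|\cdot\|\in\mathcal N(\omega)}\delta(\|\cdot\|)\le\frac{K_N}{L(\omega)} .$$

*Proof* For $L=L(\omega)=\infty$, apply Theorem 3.3. Let $L<\infty$. The admissible ball of radius $r=1/(4L)$ in Theorem 3.1(a) has Hausdorff distance at least $r$ from every subset of a line. It has distance at least $1-r\geq r$ from every set containing $0$. Hence $\delta\ge r/(1+r)\ge1/(5L)$.

For the upper bound, use the norm of Theorem 3.2. In case (i), take for $D$ the orthogonal projection of $C$ onto $\mathbb Ra$. In case (ii), take $D=B_r$. □

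**Theorem 4.2** *Let $H$ be a separable Hilbert space with $\dim H\ge3$, and let $\omega$ be a modulus. The following are equivalent:*

(1) *$H$ has an equivalent $C^2$ norm with $|A(x)-A(y)|\le\omega(|x-y|)$ on $\mathbb S$ for which every admissible set is trivial;*

(2) *$\omega(t)/t\to\infty$ as $t\downarrow0$.*

*Proof* Theorem 3.3 shows that (2) implies (1). If (2) fails, every Hessian with this modulus is Lipschitz on $\mathbb S$, and hence locally Lipschitz off the origin. Theorem 3.1(b) then excludes (1). □

For example, take $\omega(t)=t\log(e/t)$ for $0<t\le1$ and $\omega(t)=1$ for $t\geq1$. This gives one norm on $\ell_2$ that is of class $C^{2,\alpha}$ for every $\alpha<1$ and has only trivial admissible sets. No equivalent $C^{2,1}$ norm has this property.

## 5 Applications

We now return to (1.1). In a uniformly convex and uniformly smooth space, $J$ is a homeomorphism, and we use three standard facts [1, 14, 15]:

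- $\phi(y,\Pi_Cx)+\phi(\Pi_Cx,x)\le\phi(y,x)$ for $y\in C$;
- if $\phi(u_n,v_n)\to0$ and one of the two sequences is bounded, then $u_n-v_n\to0$;
- the fixed point set of a quasi-$\phi$-nonexpansive mapping is closed and convex.

**Theorem 5.1** *Let $E$ be uniformly convex and uniformly smooth, and let $C\subset E$ be nonempty, closed and convex. Then (1.1) is defined and converges strongly to $\Pi_\Omega x_0$ for all mappings, weights and initial points in Assertion PK if and only if $C$ is admissible.*

*Proof* Suppose that $C$ is not admissible. Choose $x_0,p\in C$ with $x_0\star p\notin C$. Let every $T_i$ and $S_i$ be the constant mapping with value $p$, and put $\alpha_{n,i}=\beta_{n,i}=2^{-i-1}$. All hypotheses hold, but $y_0=x_0\star p\notin C$. So $S_iy_0$ is undefined.

Now let $C$ be admissible; we follow the usual shrinking projection argument. For fixed $n$, the points $T_ix_n$ form a bounded set. Hence $Jy_n$ belongs to the closed convex set $JC$, and $y_n\in C$.

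If $Jy=\sum\lambda_iJu_i$ is a convex combination of a bounded family, expansion of $\phi$ gives
$$\sum_i\lambda_i\phi(p,u_i)=\phi(p,y)+\sum_i\lambda_i\phi(y,u_i).$$
Thus, for $p\in\Omega$ and $i\ge1$,
$$
\begin{aligned}
\phi(p,y_n)+\beta_{n,i}\phi(y_n,T_ix_n)&\le\phi(p,x_n),\\
\phi(p,z_n)+\alpha_{n,i}\phi(z_n,S_iy_n)&\le\phi(p,x_n).
\end{aligned}\tag{5.1}
$$
So the closed convex sets $C_n$ contain $\Omega$. The numbers $\phi(x_n,x_0)$ are nondecreasing and bounded by $\phi(\Pi_\Omega x_0,x_0)$. Since
$$\phi(x_k,x_n)\le\phi(x_k,x_0)-\phi(x_n,x_0)\qquad(k\ge n),$$
the sequence $\{x_n\}$ converges to some $x^*\in C$. From $x_{n+1}\in C_{n+1}$ we get $y_n\to x^*$ and $z_n\to x^*$. By (5.1), $T_ix_n\to x^*$ and $S_iy_n\to x^*$ for each $i$. Closedness gives $x^*\in\Omega$. Finally, $\phi(x^*,x_0)\le\phi(\Pi_\Omega x_0,x_0)$ gives $x^*=\Pi_\Omega x_0$. □

Thus, for the norms of Theorem 3.3, Assertion PK holds on trivial sets and on no others. For the analytic norms of Theorem 3.2, it can hold on a proper subset only if that set lies in a double cone of width $O_N(1/L)$ or is within a factor $1+O_N(1/L)$ of a centred ball. The same restrictions apply to [3, Theorem 3.1], since the constant mappings above satisfy its hypotheses and give $y_1\notin C$.

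**Remark 5.2** Evaluating an arbitrary Lipschitz extension of $S_i$ outside $C$ does not repair the procedure. In the example above, take $S_iy=p+\lambda\operatorname{dist}(y,C)h$ with $h\ne0$. For large $\lambda$ we have $\phi(p,z_0)>\phi(p,x_0)$, so the only solution is excluded from $C_1$.

An additional generalized projection does repair it. If $S_iy_n$ is replaced by $S_i\Pi_Cy_n$, the convergence proof above works for every $C$, because $\phi(p,\Pi_Cy)\le\phi(p,y)$ for $p\in C$. Our bounds describe the domains on which this extra projection can be omitted for all data.

**Remark 5.3** Theorem 5.1 is stated for the version without tolerances because [3, Theorem 3.1] needs a second correction: its tolerance for $z_n$ ignores the expansion caused by the first family. Take $E=C=\mathbb R$, $T_ix=-11\max\{x,0\}$, $S_i=I$, $x_0=1$ and the weights above. Then $T_i^2=0$, the hypotheses of that theorem hold, and the tolerance for $z_n$ may be taken to be zero. The procedure gives $x_1=1$, $y_1=-5$ and $z_1=-2$. Hence $C_2\subset(-\infty,-\frac12]$, although $\Omega=\{0\}$.

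## References

1. Alber, YI: Metric and generalized projection operators in Banach spaces: properties and applications. In: Kartsatos, AG (ed.) Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, pp. 15-50. Dekker, New York (1996)
2. Chang, SS, Lee, HWJ, Chan, CK, Yang, L: Approximation theorems for total quasi-$\phi$-asymptotically nonexpansive mappings with applications. Appl. Math. Comput. **218**, 2921-2931 (2011)
3. Phuangphoo, P, Kumam, P: Modified block iterative procedure for solving the common solution of fixed point problems for two countable families of total quasi-$\phi$-asymptotically nonexpansive mappings with applications. Fixed Point Theory Appl. (2012)
4. Kohsaka, F, Takahashi, W: Generalized nonexpansive retractions and a proximal-type algorithm in Banach spaces. J. Nonlinear Convex Anal. **8**, 197-209 (2007)
5. Klin-eam, C, Suantai, S, Takahashi, W: Strong convergence theorems by monotone hybrid method for a family of generalized nonexpansive mappings in Banach spaces. Taiwanese J. Math. **16**, 1971-1989 (2012)
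6. Khan, AA, Li, J: Approximating properties of metric and generalized metric projections in uniformly convex and uniformly smooth Banach spaces. arXiv:2303.03587
7. Randrianantoanina, B: Norm one projections in Banach spaces. arXiv:math/0110171
8. Bosznay, AP, Garay, BM: On norms of projections. Acta Sci. Math. (Szeged) **50**, 87-92 (1986)
9. Kobos, T: A uniform estimate of the relative projection constant. arXiv:1508.03518
10. An equivalent norm on $\ell_2$ without monotone basic sequences. Preprint, arXiv:2612.19556 (2026)
11. Polyak, BT: Convexity of nonlinear image of a small ball with applications to optimization. Set-Valued Anal. **9**, 159-168 (2001)
12. Ivanov, GE: Nonlinear images of sets. I: strong and weak convexity. J. Convex Anal. **27**, 361-380 (2020)
13. Edelstein, M: Farthest points of sets in uniformly convex Banach spaces. Israel J. Math. **4**, 171-176 (1966)
14. Kamimura, S, Takahashi, W: Strong convergence of a proximal-type algorithm in a Banach space. SIAM J. Optim. **13**, 938-945 (2002)
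15. Matsushita, S, Takahashi, W: A strong convergence theorem for relatively nonexpansive mappings in a Banach space. J. Approx. Theory **134**, 257-266 (2005)
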